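\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\VC}{\operatorname{VCdim}}
\newcommand{\LL}{\mathcal L}
\newcommand{\HH}{\mathcal H}

\title{Polylogarithmic Private Learning of Subspace and Coset Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A class of Littlestone dimension $L$ can be learned privately from
$O(L\log L)$ examples (Moran and Yan, 2026), and this bound is tight
even in VC dimension two (Stemmer and Tsfadia, 2026). We show that
algebraic structure permits an exponential improvement. Every class of
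affine subspaces of dimension at most $d$, over any field, that has
bounded VC dimension is privately learnable from $\widetilde O(\log^5 d)$
examples. Every class of cosets in a finite group $G$ that has bounded VC
dimension is privately learnable from $\operatorname{poly}(\log\log|G|)$
examples. On these classes, the Littlestone bound and the cardinality
bound can both be linear in $d$ and in $\log|G|$, respectively.

Both results follow from a theorem about intersection-closed classes
with a locally submodular rank. If the VC dimension is $v$ and the rank
takes values in $[0,R]$, then $\widetilde O(v^5\log^5R)$ examples suffice
for proper private learning. Some such classes require $\Omega(\log R)$
examples, so the bound is optimal up to its exponents. The main
ingredient is a Tverberg-type lemma, which shrinks a family of closed
sets until their closure no longer depends on any small subfamily.
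Whether $\operatorname{poly}(v,\log\log|\HH|)$ examples suffice for every
finite class $\HH$ remains open.
\end{abstract}

\section{Introduction}

Without privacy, the number of examples needed to learn a binary concept
class $\HH$ is governed by its VC dimension $v$~\cite{BEHW}. A
differentially private learner must also ensure that no single example
has much effect on its output~\cite{DMNS,KLNRS}. Under approximate
privacy, this is possible exactly when the Littlestone dimension $L$ of
the class is finite~\cite{ABLMM}. Since $L$ can be far larger than $v$, it
is natural to ask how much of this gap a private learner must pay for.
We distinguish three questions.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item \textbf{Littlestone dimension:} When $v$ is small, do far fewer
than $L$ examples suffice?
\item \textbf{Cardinality:} When $v$ is small, do far fewer than
$\log|\HH|$ examples suffice?
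\item \textbf{Structure:} Which properties of a class allow a learner to
go below both bounds?
\end{enumerate}

The first question has been settled. Moran and Yan~\cite{MY} proved that
$O(L\log L)$ examples always suffice. For $v=1$, Yan~\cite{Yan} gave a
learner that uses only $\widetilde O(\log^*L)$ examples. Stemmer and
Tsfadia~\cite{ST} then constructed classes with $v=2$ that require
$\Omega(L\log L)$ examples when the privacy parameter $\delta$ is
polynomially small in the sample size.

The second question was posed by Nissim, Stemmer, and
Tsfadia~\cite{NST}. The classical upper bound is
$O(\log|\HH|)$~\cite{KLNRS}, and Stemmer and Tsfadia proved a lower bound
of $\Omega(\log\log\log|\HH|)$ for $v=2$. The sample complexity of each
class has recently been characterized by its stable radius~\cite{DS} and
by its neighborhood growth~\cite{YDL}. These characterizations leave the
task of estimating the two quantities for a given family of classes.

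We answer the third question for subspaces, the classes on which the
method of Moran and Yan is modeled. They showed that subspaces of
dimension at most $d$ can be learned privately from $O(d)$ examples. This
is tight for the class of all such subspaces, whose VC dimension is $d$.
We prove that every subclass of bounded VC dimension can be learned from
$\operatorname{polylog}(d)$ examples, although its Littlestone dimension
can still be linear in $d$. The same holds for affine subspaces, and for
cosets in arbitrary finite groups (Theorem~\ref{thm:cosets}).

Like Moran and Yan, we use codimension as a rank. Their mechanism pays
for every unit in the range of the rank. We use one more property of
codimension, submodularity, and pay only a power of the logarithm of the
range (Theorem~\ref{thm:ranked}). The proof has two parts. The first is a
stabilization lemma, which turns a family of closed sets of similar rank
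into one set that is unaffected by deletions from the family
(Lemma~\ref{lem:stabilize}). The second applies this lemma a logarithmic
number of times while keeping the description of the result short
(Lemma~\ref{lem:robust}).

We do not settle the second question for arbitrary finite classes. An
arbitrary class need not have a submodular rank of small range, and our
argument depends on having one.

\section{Main Results}

Section~\ref{sec:prelim} recalls the standard definitions. The accuracy,
failure probability, and privacy parameters satisfy
$0<\alpha,\beta,\delta<1$ and $0<\varepsilon\le1$. We identify a concept
with the set of points that it labels positively. The notation
$\widetilde O(f)$ hides a factor polylogarithmic in $f$. All learning
guarantees are for the realizable setting, and we make no claims about
running time.

\subsection{Polylogarithmic Dependence on the Dimension}

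\begin{theorem}[Private PAC learning of subspaces and cosets]
\label{thm:cosets}
Let $d\ge2$ be an integer, and let $\HH$ be a nonempty class consisting of
either
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item affine subspaces of dimension at most $d$ in a vector space over
any field, or
\item left cosets of subgroups of order at most $2^d$ in any group.
\end{enumerate}
Let $v$ and $v^*$ be the VC dimension and the dual VC dimension of $\HH$,
and put $u=v^*+1\le2^{v+1}$. Then $\HH$ has an
$(\varepsilon,\delta)$-differentially private $(\alpha,\beta)$-PAC
learner with sample complexity
\[
\widetilde O\!\left(
\frac{u^5\log^5d+u^2\log^2d\,\log\frac1{\beta\delta}}{\alpha\varepsilon}
\right).
\]
If $\HH$ is closed under intersection, one may take $u=\max\{v,1\}$, and
the learner is proper.
\end{theorem}

The domain here is the whole vector space or group, and both dimensions
are measured on that domain. The bound does not depend on the field or on
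the ambient dimension. For a finite group $G$, taking
$d=\lceil\log_2|G|\rceil$ gives a bound polynomial in $\log\log|G|$.

As an example, consider all subgroups of $(\mathbb Z/2^k\mathbb Z)^2$.
This class has VC dimension two. Its Littlestone dimension, and hence
$\log_2|\HH|$, is at least $k$. The general bounds of~\cite{MY,KLNRS} are
therefore at least linear in $k$, while Theorem~\ref{thm:cosets} gives
$\widetilde O(\log^5k)$. Appendix~\ref{sec:congruences} verifies these
dimensions. It also gives a private solver for linear equations modulo
$p^k$ that violates a number of equations polylogarithmic in $k$.

\subsection{Ranked Classes and a Private Closure}

The following definition isolates the properties of codimension that we
need.

\begin{definition}[Ranked class]\label{def:ranked}
Let $R\ge2$ be an integer. A \emph{ranked class of range $R$} is a
nonempty family $\LL$ of subsets of a domain $\mathcal X$, closed under
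pairwise intersection, together with a function $\rho:\LL\to[0,R]$ such
that the following hold for all $P,Y,Z\in\LL$.
\begin{enumerate}
\item \textbf{Strict monotonicity.} If $Z\subsetneq Y$, then
$\rho(Z)\ge\rho(Y)+1$.
\item \textbf{Local submodularity.} If $Y,Z\subseteq P$ and
$Y\cap Z\ne\emptyset$, then
\begin{equation}\label{eq:submodular}
\rho(Y\cap Z)-\rho(Y)\le\rho(Z)-\rho(P).
\end{equation}
\end{enumerate}
\end{definition}

The second condition says that imposing the constraint $Z$ costs no more
rank inside $Y$ than it does inside the larger set $P$. It imposes
nothing on disjoint sets, such as parallel affine subspaces.

\begin{theorem}[Private PAC learning of ranked classes]\label{thm:ranked}
Every ranked class of range $R$ and VC dimension at most $v$, where
$v\ge1$, has a proper $(\varepsilon,\delta)$-differentially private
$(\alpha,\beta)$-PAC learner with sample complexity
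\[
\widetilde O\!\left(
\frac{v^5\log^5R+v^2\log^2R\,\log\frac1{\beta\delta}}{\alpha\varepsilon}
\right).
\]
\end{theorem}

The learner privately approximates the smallest member of the class that
contains the positive examples. In the next statement, a \emph{blank} is
an input entry that holds no point.

\begin{theorem}[Private closure]\label{thm:closure}
Let $\LL$ be as in Theorem~\ref{thm:ranked}, and let $n\ge2$. There is an
$(\varepsilon,\delta)$-differentially private algorithm that receives $n$
entries, each a point of $\mathcal X$ or a blank, and returns a set
$P\in\LL$. If some $H\in\LL$ contains all the input points, then
$P\subseteq H$ always, and with probability at least $1-\beta$ the number
of input points outside $P$ is
\begin{equation}\label{eq:loss}
O\!\left(\frac{v^2\log^2R}{\varepsilon}
\Bigl[v^3\log^2R\,\log n\,\log(vnR)+\log\frac1{\beta\delta}\Bigr]\right).
\end{equation}
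\end{theorem}

The construction of Stemmer and Tsfadia limits how far these results can
be improved. We derive the following consequence of it in
Section~\ref{sec:lower}.

\begin{proposition}[Limits on improvement]\label{prop:lower}
Let $\alpha=\beta=1/10$, $\varepsilon=1$, and $\delta=n^{-1.1}$, where $n$
is the sample size. For every $L\ge4$, there are classes of each of the
following kinds that require $n=\Omega(L\log L)$:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item a ranked class of VC dimension two and range $2^L$;
\item a class of linear subspaces of VC dimension two and Littlestone
dimension at most $L$.
\end{enumerate}
\end{proposition}

Thus Theorem~\ref{thm:ranked} must depend at least linearly on $\log R$.
In Theorem~\ref{thm:cosets}, the dimension $d$ cannot be replaced by the
Littlestone dimension.

\section{Technical Overview}

We call the members of $\LL$ \emph{closed sets}. The \emph{closure} of a
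collection of points or sets is the smallest closed set containing them.
In this section we treat $v$ and the learning and privacy parameters as
constants.

\subsection{Candidates That Survive Deletions}

Suppose that every sample determines a list of at most $N$ candidates.
Suppose also that some accurate candidate stays on the list after any
$\tau$ entries are deleted, where $\tau$ is a sufficiently large multiple
of $\log N$. Then an accurate candidate can be released privately. This
is a standard combination of the exponential mechanism~\cite{MT}, the
distance to instability~\cite{DL}, and the choosing mechanism~\cite{BNS}.
It is also an instance, with two ranks, of the structural exponential
mechanism~\cite{MY}. Our task is to design the list.

A first attempt uses closures of subsamples. The closure of the sample is
generated by at most $v$ of its points. Removing these points and
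repeating gives a decreasing chain of closed sets, which we call
\emph{layers}, with disjoint generating sets. If $\tau+1$ consecutive
layers coincide, their common value survives $\tau$ deletions. But the
rank can increase $R$ times, so this needs about $\tau R$ layers. With
polylogarithmically many layers, all of them may be distinct.

\subsection{Erosion and Stabilization}

We therefore add to the list certain closed subsets of the layers.
\emph{Eroding} a closed set $Y$ at scale $a$ means intersecting all its
closed subsets whose rank exceeds $\rho(Y)$ by at most $a$. There may be
infinitely many such subsets, but $v$ of them have the same intersection.
So erosion raises the rank by at most $va$, provided
\eqref{eq:submodular} applies. By cycling through the scales on a fixed
schedule, we obtain from each layer a decreasing sequence of sets indexed
by a single counter.

Now consider the closure $P$ of $m$ layers. If deleting a few layers
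would shrink $P$ to some $Q$, we erode those layers until they fit inside
$Q$, and continue with $Q$ in place of $P$. By submodularity, this
advances their counters by at most twice the rank gained. Only a few
counters move at each step, so the smallest counter is a small fraction
of the total gain. The layer with that counter has been eroded very
little, and it is still inside $P$. Hence the gain is small. When the
process stops, $P$ is unaffected by deletions, and its rank is close to
that of the original layers.

\subsection{Anchors and Halving}

Inequality~\eqref{eq:submodular} applies only to sets that intersect.
Indeed, erosion as just described can empty an affine subspace in one
step. We therefore keep only subsets that contain a chosen sample point,
the \emph{anchor}. The stabilized set then depends on its anchor and
cannot be released.

Instead, we compute one stabilized set for every anchor. If the layers
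are taken from the quarter of the chain in which the rank varies least,
all these sets lie in one closed set, and their ranks exceed its rank by
at most half the original range. We repeat the construction with the new
sets in place of the sample points. After $O(\log R)$ rounds the ranks
differ by less than one, so all anchors produce the same set.

\subsection{Keeping the List Short}

Each layer in one round is the closure of $v$ eroded layers from the
previous round. Expanding this recursion gives a description of length
$v^{O(\log R)}$, which is polynomial in $R$ and too long. However, each
stabilized set withstands the deletion of a $1/O(\log R)$ fraction of the
layers. It is therefore generated by a small random selection of them,
and one selection serves all anchors. Only polylogarithmically many
layers per round need to be recorded, which makes $\log N$
polylogarithmic.

\section{Technical Preliminaries}\label{sec:prelim}

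Logarithms are natural unless a base is shown, and $[n]=\{1,\ldots,n\}$.

\subsection{Learning and Privacy}

An $(\alpha,\beta)$-PAC learner for $\HH$ receives independent points from
an arbitrary distribution, labeled by an unknown member of $\HH$. With
probability at least $1-\beta$, it must return a predictor whose error
under that distribution is at most $\alpha$. It is \emph{proper} if its
output always belongs to $\HH$. We adopt the usual measurability
conventions.

Two inputs of length $n$ are \emph{neighbors} if they differ in one
entry. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially
private if
\[
\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(T)\in E]+\delta
\]
for all neighbors $S,T$, realizable or not, and all events $E$. A learner
that is private in this sense can be converted to one that is private
under addition and deletion of examples, with the same sample
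complexity~\cite[Appendix~B]{MY}.

\subsection{Dimensions, Closures, and Generalization}

A set of points is \emph{shattered} by a class if each of its subsets is
its intersection with some member. The VC dimension is the largest size
of a shattered set. The dual VC dimension $v^*$ is the largest $k$ for
which there are $k$ members such that all $2^k$ membership patterns occur
among the points of the domain. Assouad~\cite{Assouad} proved that
$v^*<2^{v+1}$. The Littlestone dimension equals the optimal number of
mistakes of a deterministic online learner on realizable
sequences~\cite{Littlestone}.

\begin{lemma}[Generalization~\cite{BEHW}]\label{lem:generalize}
There is an absolute constant $C$ with the following property. Suppose
that $\VC(\LL)\le v$, where $v\ge1$, and that
$n\ge C(v\log(e/\alpha)+\log(1/\beta))/\alpha$. Then, with probability at
least $1-\beta$ over $n$ independent labeled examples, every member of
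$\LL$ with empirical error at most $\alpha/2$ has population error at
most $\alpha$.
\end{lemma}

From here through Section~\ref{sec:closure}, fix a ranked class $\LL$ of
range $R$ and VC dimension at most $v$, where $v\ge1$. By strict
monotonicity, chains of closed sets have bounded length. So the
intersection of any nonempty family of closed sets equals the
intersection of a finite subfamily, and is closed. If a set $A$ lies in
some closed set, let $\cl(A)$ be the smallest closed set containing it.
Otherwise $\cl(A)$ is undefined. Write $\bigvee_iA_i=\cl(\bigcup_iA_i)$.

The next lemma is the usual bound on spanning sets in intersection-closed
classes~\cite{HSW}, together with its dual.

\begin{lemma}[Few sets suffice]\label{lem:few}
\mbox{}
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item Let $Y$ be closed. The intersection of a nonempty family of closed
subsets of $Y$ equals $Y\cap Z_1\cap\cdots\cap Z_k$ for some $0\le k\le v$
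and some members $Z_1,\ldots,Z_k$ of the family.
\item If $A_1,\ldots,A_r$ lie in a common closed set, then
$\bigvee_{i\in[r]}A_i=\bigvee_{i\in I}A_i$ for some nonempty
$I\subseteq[r]$ with $|I|\le v$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, choose a representation with $k$ minimal. For each
$i$, there is a point $x_i\in Y$ that lies outside $Z_i$ and inside every
other $Z_j$. For $T\subseteq[k]$, the closed set
$Y\cap\bigcap_{i\in T}Z_i$ contains exactly those $x_i$ with $i\notin T$.
Hence these $k$ points are shattered, and $k\le v$.

For the second part, choose a minimal nonempty $I$. We may assume
$|I|\ge2$. Put $Y=\bigvee_{i\in I}A_i$ and
$Z_i=\bigvee_{j\in I\setminus\{i\}}A_j$. By minimality, there is a point
$x_i\in A_i\setminus Z_i$. It lies in $Y$ and in every other $Z_j$, so the
same shattering argument gives $|I|\le v$.
\end{proof}

\section{Proof of the Private Closure Theorem}\label{sec:closure}

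We use the following parameters, defined in this order:
\begin{equation}\label{eq:parameters}
\begin{aligned}
K&=\lceil\log_2(4R)\rceil, &
s&=\lfloor16v^2K\log n\rfloor+1, &
N&=\bigl(sn(2R+1)\bigr)^{vs(K+1)},\\
\tau&=\Bigl\lceil\frac2\varepsilon\log\frac{5N}{\beta\delta}\Bigr\rceil, &
m&=8\tau vK, &
M&=4mvK+\tau.
\end{aligned}
\end{equation}
Here $K$ is the number of rounds, $s$ is the number of layers recorded per
round, and $N$ bounds the number of candidates. We protect against $\tau$
deletions by stabilizing $m$ layers at a time, and the output misses at
most $M$ points. Since
$\log N=O(v^3\log^2R\,\log n\,\log(vnR))$ and $M=O(\tau v^2K^2)$, the
quantity $M$ satisfies the bound~\eqref{eq:loss}.

\subsection{Erosion}

For a closed set $Y$, an anchor $x\in Y$, and a scale $a\ge1$, define
\[
E_{x,a}(Y)=\bigcap\{Z\in\LL:\ x\in Z\subseteq Y,\ \rho(Z)\le\rho(Y)+a\}.
\]
The family on the right contains $Y$, so $E_{x,a}(Y)$ is a closed subset
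of $Y$ that contains $x$. For an integer $t\ge1$, let $p(t)$ be the
largest power of two dividing $t$. Set
\[
Y[x,0]=Y,\qquad Y[x,t]=E_{x,p(t)}\bigl(Y[x,t-1]\bigr).
\]
This schedule spends about the same effort at every scale, as in the
universal restart strategy of Luby, Sinclair, and Zuckerman~\cite{LSZ}.
The next two lemmas show that it shrinks $Y$ slowly, and yet quickly
moves it inside any nearby smaller set.

\begin{lemma}[Slow growth of rank]\label{lem:growth}
For $0\le t\le2R$, we have $\rho(Y[x,t])\le\rho(Y)+vKt$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:few}, $E_{x,a}(Y)=Y\cap Z_1\cap\cdots\cap Z_k$, where
$k\le v$, $x\in Z_i\subseteq Y$, and $\rho(Z_i)\le\rho(Y)+a$. Intersect
with the sets $Z_i$ one at a time. Every intersection contains $x$, so
\eqref{eq:submodular} applies with $P=Y$, and each step raises the rank by
at most $a$. Hence $\rho(E_{x,a}(Y))\le\rho(Y)+va$. For $1\le t\le2R$,
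summing over the schedule gives
\[
\rho(Y[x,t])-\rho(Y)\le v\sum_{j=1}^tp(j)
\le v\sum_{i\ge0:\,2^i\le t}2^i\Bigl\lfloor\frac t{2^i}\Bigr\rfloor
\le vt(1+\log_2t)\le vKt.\qedhere
\]
\end{proof}

\begin{lemma}[Absorption]\label{lem:absorb}
Let $Q\subsetneq P$ be closed sets with $x\in Q$, and suppose that
$Y[x,t]\subseteq P$. Then $Y[x,t']\subseteq Q$ for some integer $t'$ with
$t<t'\le t+2(\rho(Q)-\rho(P))$.
\end{lemma}

\begin{proof}
Put $g=\rho(Q)-\rho(P)\ge1$, and let $a$ be the power of two with
$g\le a<2g$. Let $t'$ be the first multiple of $a$ greater than $t$. Then
$t'\le t+2g$ and $p(t')\ge g$.

The set $Z=Y[x,t'-1]$ lies in $P$, and $x\in Z\cap Q$. By
\eqref{eq:submodular}, $\rho(Z\cap Q)\le\rho(Z)+g$. Thus $Z\cap Q$ is one
of the sets intersected in $E_{x,p(t')}(Z)=Y[x,t']$.
\end{proof}

\subsection{Stabilization}

The following lemma is the core of the proof. It resembles Tverberg's
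theorem in max-plus convexity~\cite{GM}, with erosion in the role of
adding a constant to a vector.

\begin{lemma}[Stabilization]\label{lem:stabilize}
Let $Y_1,\ldots,Y_m\subseteq U$ be closed sets that contain a point $x$,
and suppose that $\rho(Y_j)\le\rho(U)+w$ for every $j$. Then there are
counters $t_1,\ldots,t_m\in\{0,\ldots,2R\}$ and a closed set $P$ such that
$x\in P\subseteq U$, $\rho(P)\le\rho(U)+2w$, and
\begin{equation}\label{eq:stable}
P=\bigvee_{j\in[m]\setminus F}Y_j[x,t_j]
\qquad\text{for every }F\subseteq[m]\text{ with }|F|\le2\tau.
\end{equation}
\end{lemma}

\begin{proof}
Start with $P=U$ and all counters equal to zero. Writing
$g=\rho(P)-\rho(U)$, we maintain the invariants
\[
Y_j[x,t_j]\subseteq P\subseteq U\ \text{ for all }j,\qquad
\max_jt_j\le2g,\qquad \sum_jt_j\le4\tau g.
\]
Suppose that \eqref{eq:stable} fails for some $F$, possibly empty. Let
$Q=\bigvee_{j\notin F}Y_j[x,t_j]$. Then $Q\subsetneq P$, and $x\in Q$
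because $m>2\tau$. For each $j\in F$, use Lemma~\ref{lem:absorb} to
increase $t_j$ by at most $2(\rho(Q)-\rho(P))$ so that
$Y_j[x,t_j]\subseteq Q$. Replace $P$ by $Q$. At most $2\tau$ counters have
changed, so all three invariants are preserved.

Each step raises $\rho(P)$ by at least one. The process therefore stops,
and then \eqref{eq:stable} holds. The counters are at most $2g\le2R$.

It remains to bound $g$. Some index $j$ has $t_j\le4\tau g/m=g/(2vK)$.
Since $Y_j[x,t_j]\subseteq P$, Lemma~\ref{lem:growth} gives
\[
g\le\rho(Y_j[x,t_j])-\rho(U)\le w+vKt_j\le w+\frac g2.
\]
Hence $g\le2w$.
\end{proof}

\subsection{Candidate Construction and Counting}

\paragraph{Programs.}
A \emph{program} for an input $S$ is an array with rows $0,\ldots,K$ and
$s$ cells in each row. Each cell specifies a closed set as follows.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item A cell in row $0$ names $v$ points of $S$, and its value is their
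closure.
\item A cell in row $k\ge1$ names $v$ triples $(Y_a,x_a,t_a)$. Here $Y_a$
is the value of a cell in row $k-1$, the anchor $x_a\in Y_a$ is a point of
$S$, and $t_a\in\{0,\ldots,2R\}$. The value of the cell is
$\bigvee_{a\in[v]}Y_a[x_a,t_a]$.
\end{itemize}
Repetitions are allowed, and all closures must be defined. The
\emph{output} of the program is the value of the first cell in row $K$.
Let $\Out(S)$ be the set of outputs of all programs for $S$.

\begin{lemma}[Basic properties of the candidates]\label{lem:candidates}
For every input $S$ of length $n$, we have $|\Out(S)|\le N$. Replacing
entries of $S$ by blanks cannot enlarge $\Out(S)$. If a closed set $H$
contains all points of $S$, then it contains every member of $\Out(S)$.
\end{lemma}

\begin{proof}
There are $s(K+1)$ cells, each with at most $(sn(2R+1))^v$ possible
specifications. Blanking entries only removes programs. Finally, erosions
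and closures of subsets of $H$ remain inside $H$.
\end{proof}

For $D\subseteq[n]$, write $S^{-D}$ for the input obtained by blanking the
entries indexed by $D$.

\begin{lemma}[A candidate that survives deletions]\label{lem:robust}
Suppose that $S$ has more than $M$ nonblank entries and that its points
lie in a common closed set. Then some closed set $P^*$ contains all but
at most $M-\tau$ of these entries and belongs to $\Out(S^{-D})$ for every
$D\subseteq[n]$ with $|D|\le\tau$.
\end{lemma}

\begin{proof}
We first construct $P^*$, without reference to $D$. We then give a
program for it that avoids any given $D$.

\paragraph{Halving the range.}
Let $A_0$ be the set of indices of the nonblank entries, and denote these
entries by $x_i$. For $k=0,\ldots,K$, we construct an index set
$A_k\subseteq A_0$, a closed set $U_k$, and closed sets $P_{k,i}$ for
$i\in A_k$, such that
\begin{equation}\label{eq:invariant}
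|A_0\setminus A_k|\le4mvk,\qquad
x_i\in P_{k,i}\subseteq U_k,\qquad
\rho(P_{k,i})\le\rho(U_k)+\frac R{2^k}.
\end{equation}
For $k=0$, take $P_{0,i}=\cl(\{x_i\})$ and
$U_0=\cl(\{x_i:i\in A_0\})$.

Suppose that \eqref{eq:invariant} holds for some $k<K$. Then $|A_k|>4mv$.
Starting from $A_k$, repeat the following step $4m$ times. Take the
closure of the sets $P_{k,i}$ over all remaining indices $i$. By
Lemma~\ref{lem:few}, choose between one and $v$ remaining indices that
generate this closure, and remove them. Let $A_{k+1}$ be the set of
indices left at the end.

This produces a decreasing chain of $4m$ layers. Each lies in $U_k$ and
contains $P_{k,i}$ for every $i\in A_{k+1}$. Their ranks therefore differ
by at most $R/2^k$. Split the chain into four blocks of $m$ consecutive
layers. In one block, the ranks differ by at most $R/2^{k+2}$. Denote its
layers by $Y_{k,1}\supseteq\cdots\supseteq Y_{k,m}$ and their pairwise
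disjoint generating index sets by $B_{k,1},\ldots,B_{k,m}\subseteq A_k$.
Thus
\begin{equation}\label{eq:layer}
Y_{k,j}=\bigvee_{i\in B_{k,j}}P_{k,i}.
\end{equation}

Put $U_{k+1}=Y_{k,1}$. For each $i\in A_{k+1}$, apply
Lemma~\ref{lem:stabilize} to these $m$ layers, with anchor $x_i$,
$U=U_{k+1}$, and $w=R/2^{k+2}$. Let $P_{k+1,i}$ be the resulting closed
set, let $t_{k,i,j}$ be the counters, and write
\[
Z_{k,i,j}=Y_{k,j}[x_i,t_{k,i,j}].
\]
The lemma gives \eqref{eq:invariant} for $k+1$.

Since $R/2^K<1$, strict monotonicity forces $P_{K,i}=U_K$ for every
$i\in A_K$. Set $P^*=U_K$. It contains $x_i$ for every $i\in A_K$, so it
misses at most $4mvK=M-\tau$ entries. Moreover, $|A_K|>\tau$.

\paragraph{Few layers suffice in each round.}
Fix $D\subseteq[n]$ with $|D|\le\tau$, and fix $k<K$. Call $j\in[m]$
\emph{available} if $B_{k,j}\cap D=\emptyset$. The sets $B_{k,j}$ are
disjoint, so at most $\tau$ indices are unavailable. We claim that there
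is a nonempty set $J_k$ of at most $s$ available indices such that
\begin{equation}\label{eq:narrow}
P_{k+1,i}=\bigvee_{j\in J_k}Z_{k,i,j}
\qquad\text{for every }i\in A_{k+1}.
\end{equation}
We use the standard sampling argument for $\epsilon$-nets~\cite{HW}. Form
$J_k$ by drawing $s$ available indices independently and uniformly.

Fix $i\in A_{k+1}$. By Lemma~\ref{lem:few}, at most $m^v$ closed sets $Q$
arise as closures of nonempty subfamilies of $(Z_{k,i,j})_{j\in[m]}$.
Consider one such $Q\ne P_{k+1,i}$, so that $Q\subsetneq P_{k+1,i}$. More
than $2\tau$ indices $j$ satisfy $Z_{k,i,j}\not\subseteq Q$, since
otherwise deleting them would contradict \eqref{eq:stable}. More than
$\tau$ of these indices are available. The selected sets can have closure
$Q$ only if $J_k$ misses all of them, which has probability at most
\[
(1-\tau/m)^s\le e^{-s/(8vK)}<n^{-2v}.
\]
We have $m\le M<n$. A union bound over $i$ and $Q$ shows that
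\eqref{eq:narrow} fails with probability less than $n^{v+1}n^{-2v}\le1$.
This proves the claim.

\paragraph{The program.}
For each $k<K$, place the layers $Y_{k,j}$ with $j\in J_k$ in row $k$,
repeating some to fill the row. Fill row $K$ with $P^*$. We verify that
this is a program for $S^{-D}$.

By \eqref{eq:layer}, each value in row $0$ is the closure of at most $v$
points with indices outside $D$. Each value in a row $k+1$ has the form
$\bigvee_{i\in B}P_{k+1,i}$ for a nonempty
$B\subseteq A_{k+1}\setminus D$. For $k+1<K$ this is \eqref{eq:layer}. For
$k+1=K$, take $B$ to be any one index of $A_K\setminus D$. By
\eqref{eq:narrow}, this value equals
\[
\bigvee_{i\in B,\ j\in J_k}Y_{k,j}[x_i,t_{k,i,j}].
\]
By Lemma~\ref{lem:few}, at most $v$ of these terms have the same closure.
Each term uses a cell of row $k$, an anchor in $S^{-D}$, and a counter at
most $2R$, as required. Hence $P^*\in\Out(S^{-D})$.
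\end{proof}

\subsection{Privacy and Utility}

For a closed set $P$, let $\ell_S(P)$ count the nonblank entries of $S$
outside $P$. Define
\[
r_S(P)=\min\{|D|:P\notin\Out(S^{-D})\},\qquad
q_S(P)=\min\{r_S(P),\,M-\ell_S(P)\}.
\]
The first minimum exists because an all-blank input has no programs.

\begin{algorithm}[H]
\caption{Private closure}\label{alg:closure}
\begin{algorithmic}[1]
\Require An input $S$ of length $n$; the parameters
in~\eqref{eq:parameters}.
\State Give each closed set $P$ with $q_S(P)\ge1$ the weight
$e^{\varepsilon q_S(P)/2}$.
\State Give a separate symbol $\bot$ the weight $W=5N/\delta$.
\State Draw one of these objects with probability proportional to its
weight.
\State \Return the set drawn, or the smallest closed set
$\cl(\emptyset)$ if $\bot$ was drawn.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
If $q_S(P)\ge1$, then $P\in\Out(S)$. So at most $N$ sets have positive
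weight, and the algorithm is well defined on every input.

\paragraph{Privacy.}
Let $S,T$ differ only at index $i$. If $P\notin\Out(T^{-D})$, then
$P\notin\Out(S^{-(D\cup\{i\})})$ by Lemma~\ref{lem:candidates}. Hence
$r_S(P)\le r_T(P)+1$. By symmetry, and since $\ell_S(P)$ and $\ell_T(P)$
differ by at most one, the integer scores $q_S(P)$ and $q_T(P)$ differ by
at most one.

Let $w_S(E)$ be the total weight of a set $E$ of objects on input $S$, and
let $W_S\ge W$ be the total weight of all objects. An object of positive
weight on $S$ has at most $e^{\varepsilon/2}$ times its weight on $T$,
unless it is a set with $q_S(P)=1$. There are at most $N$ such sets, each
of weight $e^{\varepsilon/2}$. Therefore
\[
w_S(E)\le e^{\varepsilon/2}(w_T(E)+N),\qquad
W_T\le e^{\varepsilon/2}(W_S+N).
\]
Combining the two inequalities gives
\[
\frac{w_S(E)}{W_S}
\le e^{\varepsilon}\,\frac{w_T(E)}{W_T}\Bigl(1+\frac NW\Bigr)
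+e^{\varepsilon/2}\frac NW
\le e^{\varepsilon}\,\frac{w_T(E)}{W_T}+\delta,
\]
where we used $e+\sqrt e<5$. The last step of the algorithm is
postprocessing.

\paragraph{Utility.}
Suppose that $H\in\LL$ contains all the input points. It contains
$\cl(\emptyset)$ and, by Lemma~\ref{lem:candidates}, every other possible
output.

If there are at most $M$ nonblank entries, every output misses at most
$M$ of them. Otherwise, Lemma~\ref{lem:robust} supplies a set $P^*$ with
$q_S(P^*)\ge\tau$. The probability of drawing $\bot$ is then at most
$We^{-\varepsilon\tau/2}\le\beta$. Every other outcome $P$ has
$q_S(P)\ge1$, and hence $\ell_S(P)<M$.
\end{proof}

\section{Application to PAC Learning}

\subsection{Ranked Classes}

\begin{proof}[Proof of Theorem~\ref{thm:ranked}]
Replace every negative example by a blank, and run
Algorithm~\ref{alg:closure} with failure probability $\beta/2$.
Neighboring samples give neighboring inputs, so the learner is private.
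Its output is closed, so it is proper.

On a realizable sample, the output lies inside the target concept and
therefore labels every negative example correctly. With probability at
least $1-\beta/2$, it misses at most $M$ positive examples. By
\eqref{eq:loss},
\[
M=O\!\left(\frac{v^5\log^5R\,\log^2(vn)
+v^2\log^2R\,\log\frac1{\beta\delta}}{\varepsilon}\right).
\]
The dependence on $n$ is polylogarithmic. So some $n$ within the stated
bound satisfies both $M\le\alpha n/2$ and the hypothesis of
Lemma~\ref{lem:generalize} with failure probability $\beta/2$. For this
$n$, the population error is at most $\alpha$ with probability at least
$1-\beta$.
\end{proof}

\subsection{Subspaces and Cosets}

Closing an arbitrary class under intersection can make its VC dimension
infinite. For cosets this does not happen. The reason is the chain
condition of Baldwin and Saxl~\cite{BS}, whose argument we adapt. Affine
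subspaces are cosets in the additive group, so the lemma covers them as
well.

\begin{lemma}[Intersections of cosets]\label{lem:baldwin-saxl}
Let $\HH$ be a nonempty class of left cosets of subgroups of a group, with
dual VC dimension $v^*$. Let $\LL$ consist of the intersections of its
nonempty finite subfamilies. Then $\VC(\LL)\le v^*+1$.
\end{lemma}

\begin{proof}
Suppose that $\LL$ shatters $x_1,\ldots,x_k$, where $k\ge2$. For each $i$,
some member of $\LL$ contains all these points except $x_i$. Hence so does
some $C_i\in\HH$.

For $i<k$, the coset $C_i$ contains $x_k$, so $G_i=x_k^{-1}C_i$ is a
subgroup. Put $g_i=x_k^{-1}x_i$. For $i,j<k$, we have $g_i\in G_j$ exactly
when $i\ne j$.

For $T\subseteq[k-1]$, let $g_T$ be the product of the elements $g_i$ with
$i\in T$, in increasing order. If $j\notin T$, all factors lie in $G_j$.
If $j\in T$, exactly one factor lies outside $G_j$, so the product lies
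outside $G_j$. Thus $x_kg_T\in C_j$ exactly when $j\notin T$. All
membership patterns in $C_1,\ldots,C_{k-1}$ occur, and so $k-1\le v^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cosets}]
Let $\LL$ be as in Lemma~\ref{lem:baldwin-saxl}. Its nonempty members are
again affine subspaces of dimension at most $d$, or cosets of size at most
$2^d$. For nonempty $Y\in\LL$, define
\[
\rho(Y)=d-\dim Y\qquad\text{or}\qquad\rho(Y)=d-\log_2|Y|,
\]
respectively. If $\emptyset\in\LL$, put $\rho(\emptyset)=d+1$.

Strict monotonicity holds because a proper affine subspace has smaller
dimension, and a coset properly contained in another has at most half its
size.

For local submodularity, let $Y,Z\subseteq P$ have a common point.
Translating this point to the identity makes all three sets linear
subspaces or subgroups. In the first case, $Y+Z\subseteq P$ gives
\[
\dim Y+\dim Z\le\dim P+\dim(Y\cap Z).
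\]
In the second, the product set $YZ$ lies in $P$, so
\[
|Y|\,|Z|=|YZ|\,|Y\cap Z|\le|P|\,|Y\cap Z|.
\]
Either inequality is equivalent to \eqref{eq:submodular}.

Thus $\LL\supseteq\HH$ is a ranked class of range $d+1$ and VC dimension
at most $v^*+1$. Theorem~\ref{thm:ranked} gives the claimed learner. If
$\HH$ is closed under intersection, then $\LL=\HH$, which proves the last
assertion.
\end{proof}

\section{Limits on Improvement}\label{sec:lower}

We use three facts about the finite classes $\HH_L$, $L\ge4$, of Stemmer
and Tsfadia~\cite[Theorem~1.1 and Section~3]{ST}. The first is their main
theorem. They prove the other two when computing the dimensions of the
class.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item The class has VC dimension two. With the parameters of
Proposition~\ref{prop:lower}, every private learner for it, proper or not,
needs $\Omega(L\log L)$ examples.
\item Among any three points in a common concept, one belongs to every
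concept that contains the other two.
\item The class has an online learner that makes at most $L$ mistakes and
never makes a false-positive mistake.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\LL$ be the closure of $\HH_L$ under intersection. By the first two
facts, it has VC dimension two and requires $\Omega(L\log L)$ examples.

Consider a chain $Y_0\subsetneq\cdots\subsetneq Y_k$ in $\LL$, and choose
$x_i\in Y_i\setminus Y_{i-1}$. Present $x_1,\ldots,x_k$ to the online
learner as positive examples. At step $i$, some concept contains the
earlier points and omits $x_i$. The learner must therefore predict zero,
and it errs. Hence $k\le L$.

Let $h(Y)\le L$ be the largest number of strict inclusions in a chain of
closed sets ending at $Y$, and put $\rho(Y)=2^L-2^{h(Y)}$. This rank is
strictly monotone. Inequality~\eqref{eq:submodular} is an equality when
$Y=P$ or $Z=P$. In every other case,
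\[
\rho(Y\cap Z)-\rho(Y)\le2^{h(Y)}\le2^{h(P)-1}
\le2^{h(P)}-2^{h(Z)}=\rho(Z)-\rho(P).
\]
This proves the first assertion.

For the second, replace each $Y\in\LL$ by the subspace of
$\mathbb F_2^{\mathcal X}$ consisting of the vectors supported on $Y$. On
the unit vectors this class coincides with $\LL$, so it is at least as
hard to learn and has VC dimension at least two. If three vectors lie in a
common member, Lemma~\ref{lem:few} applied to their supports shows that one
lies in every member containing the other two. So the VC dimension is
exactly two.

Finally, consider the online learner that predicts with the smallest
member containing all past positive examples. Each mistake moves it up a
chain, so it makes at most $L$ mistakes.
\end{proof}

The embedding by unit vectors applies to any class. This explains why
Theorem~\ref{thm:cosets} measures VC dimension on the whole space: on a
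suitably restricted domain, every finite class is a class of subspaces.

\appendix
\section{A Private Solver for Linear Congruences}\label{sec:congruences}

Fix a prime $p$ and an integer $k\ge1$, and write
$\mathbb Z_{p^k}=\mathbb Z/p^k\mathbb Z$.

\begin{lemma}[Dimensions of the subgroup class]\label{lem:modules}
For $r\ge2$, the subgroups of $\mathbb Z_{p^k}^r$ form a ranked class of
range $rk$. Its VC dimension is $r$, and its Littlestone dimension is at
least $k$.
\end{lemma}

\begin{proof}
Take $\rho(Y)=rk-\log_p|Y|$. A proper subgroup has index at least $p$, and
local submodularity follows as in the proof of Theorem~\ref{thm:cosets}.

The $r$ unit vectors are shattered. Conversely, no point of a shattered
set lies in the subgroup generated by the others. The set is therefore a
minimal generating set of a subgroup $Y$. By the Burnside basis theorem,
its size is $\dim_{\mathbb F_p}(Y/pY)$. This is at most $r$, since
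$|Y/pY|=|\{y\in Y:py=0\}|\le p^r$.

For the Littlestone dimension, it suffices to take $r=2$. For
$1\le i\le k$, the point $p^{k-i}(1,c)$ lies in the subgroup generated by
$(1,a)$ exactly when $a\equiv c\pmod{p^i}$. Once the lowest $i-1$ base-$p$
digits of $a$ are fixed, such a point tests whether the next digit is
zero. Either answer is possible, so an adversary can force $k$ mistakes.
\end{proof}

Combining this lemma with the augmented-row reduction of Kaplan et
al.~\cite{KMMST} gives the following solver.

\begin{corollary}
Let $r\ge1$ and $n\ge2$. There is an $(\varepsilon,\delta)$-differentially
private algorithm on systems of $n$ linear equations in $r$ unknowns over
$\mathbb Z_{p^k}$ with the following guarantee. If the system is
consistent, then with probability at least $1-\beta$ the algorithm returns
an assignment that violates
\[
O\!\left(\frac{r^5\log^6(rkn)
+r^2\log^2(2rk)\log\frac1{\beta\delta}}{\varepsilon}\right)
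\]
of the equations.
\end{corollary}

\begin{proof}
Represent the equation $a_i\cdot z=b_i$ by the point
$(a_i,-b_i)\in\mathbb Z_{p^k}^{r+1}$. Run Algorithm~\ref{alg:closure} on
these points, with the class of Lemma~\ref{lem:modules}, and let $P$ be its
output. By a fixed rule, return a vector $z$ with $y\cdot(z,1)=0$ for all
$y\in P$, or the zero vector if none exists. This step depends only on
$P$, so it preserves privacy.

If $z^*$ solves the system, then all the input points lie in the subgroup
$\{y:y\cdot(z^*,1)=0\}$, and so does $P$. Hence a suitable $z$ exists. It
satisfies every equation whose point lies in $P$. The bound is
\eqref{eq:loss} with $v=r+1$ and $R=(r+1)k$.
\end{proof}

\end{document}
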